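# Saturation of kernel-based Gibbs quadrature: The limits of probabilistic herding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic herding draws $n$ quadrature nodes from a Gibbs measure that favors a small maximum mean discrepancy (MMD). Rouault, Bardenet and Maïda proved an $n^{-1/2}$ error bound whose coverage improves with the inverse temperature $\beta_n$. They also conjectured a central limit theorem at rate $\beta_n^{-1/2}$ for smooth integrands. We determine how far this can go for Matérn kernels of Sobolev order $s$ in dimension $d\ge2$. For every target with bounded density, we exhibit finitely many fixed integrands on which no temperature beats the square of the optimal MMD. For smooth targets and a natural class of smooth integrands, we then show that the error is a Gaussian term plus two biases. Its order is generically $\beta_n^{-1/2}+n/\beta_n+n^{-2s/d}$, and the conjectured theorem then holds, with a centered limit, if and only if $n^2\ll\beta_n\ll n^{4s/d}$.

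## 1 Introduction

When an integrand is expensive to evaluate, it pays to choose quadrature nodes with care. Kernel herding does so by reducing the MMD between the empirical measure $\mu_n$ of the nodes and the target $\pi$. Rouault, Bardenet and Maïda (2024), henceforth RBM, replace this minimization by sampling from a Gibbs measure at inverse temperature $\beta_n$. They prove that
$$\mathbb P\big(\mathrm{MMD}(\mu_n,\pi)>r\big)\le e^{-\beta_nr^2/8}\qquad\text{for } r\ge C\max\big(n^{-1/2},(n/\beta_n)^{1/2}\big).$$
Their long-term goal is a central limit theorem (CLT) at rate $\beta_n^{-1/2}$, for smooth integrands and suitable temperature schedules.

Since $\beta_n$ is a free parameter, one may ask how much a user with a perfect sampler can gain by cooling. Minimax lower bounds do not answer this question, because the integrand is fixed and may be infinitely smooth.

We answer it for Matérn kernels. Theorem 3.1 shows that cooling can at best square the optimal worst-case error. Theorem 3.2 shows that this barrier is attained, and identifies the error at every low temperature:
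$$\int f\,\mathrm d(\mu_n-\pi)\approx\frac{\|f\|_{\mathcal H_K}}{\sqrt{\beta_n}}\,\mathcal N(0,1)+\frac n{\beta_n}\,b_1(f)+\frac{b_2(f)}{n^{2s/d}}.$$
The first bias comes from entropy. The second comes from the discreteness of the nodes and persists for exact minimizers. The Gaussian term dominates both in the window $n^2\ll\beta_n\ll n^{4s/d}$. The schedule $\beta_n\propto n^2$ recommended by RBM lies on its edge, where the limit is not centered.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 works out examples. Limitations are discussed in Section 5, and all proofs are in Section 6.

## 2 Related work

**Gibbs measures for quadrature.** Besides the inequality above, Rouault et al. (2025) prove large deviation principles that allow an approximate kernel embedding. These results control the worst-case error and do not describe the law of the error for one integrand.

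**Single integrands and superconvergence.** Kernel thinning integrates any fixed function of the reproducing kernel Hilbert space (RKHS) with error $\mathcal O_{\mathbb P}(n^{-1}\sqrt{\log n})$ (Dwivedi and Mackey, 2022). In kernel interpolation, extra smoothness is known to double the order of convergence (Schaback, 2018). For equal weights, the closest result is that of Chen et al. (2025): stationary points of the MMD integrate fixed RKHS functions with error $o(\mathrm{MMD})$. We show that this gain stops at $\mathrm{MMD}^2$, and we compute the limiting error of minimizers.

**Fluctuations of Coulomb gases.** CLTs by change of variables go back to Johansson (1998), and their formulation by Stein's method to Lambert et al. (2019). From Leblé and Serfaty (2018) we borrow commutator estimates and the idea of identifying a quadratic error term by comparing a transport with an energy expansion. A shift analogous to $b_2$ appears there and in Serfaty (2023), whose CLT in dimension $d\ge3$ is conditional on a regularity assumption on the free energy. We need no such assumption.

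**Optimal equal-weight quadrature.** Colasanto et al. (2026) find the order of the minimal MMD for power kernels. As a tool, we need the dependence of the leading constant on the density, in the spirit of Zador (1982). We know no published statement for our kernels and include a proof. It adapts sliding localization (Conlon et al., 1988), screening (Petrache and Serfaty, 2017) and averaging sets (Seymour and Zaslavsky, 1984).

## 3 Main results

### 3.1 The Gibbs measure

**Assumption 1.** We have $d\ge2$, $s>d/2$ and $K(x,y)=k(x-y)$, where $k$ is the convolution kernel of $(1-\Delta)^{-s}$. The target $\pi$ has a bounded density $p$ supported in the closed ball $B(0,R)$.

This is the Matérn kernel of smoothness $s-d/2$, and $\mathcal H_K=H^s(\mathbb R^d)$. We write
$$\alpha=2s/d>1,\qquad\|w\|_r=\|(1-\Delta)^{r/2}w\|_{L^2},\qquad\|w\|=\|w\|_{-s},\qquad U^w=k*w.$$
For nodes $X=(x_1,\dots,x_n)$, let $\mu_n=\frac1n\sum_i\delta_{x_i}$ and $\nu_n=\mu_n-\pi$. The integration error is $\langle\nu_n,f\rangle=\int f\,\mathrm d\nu_n$, and the MMD is $\|\nu_n\|$. The optimal squared MMD is
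$$\mathcal E_n(p)=\inf_X\|\nu_n\|^2 .$$

We use the potential $V^\pi=-U^\pi+\Phi$ of RBM, with $\Phi(x)=(|x|^2-R^2)_+$. As $K(x,x)$ is constant, their energy equals, up to an additive constant,
$$H_n(X)=\tfrac12\|\nu_n\|^2+\int\Phi\,\mathrm d\mu_n .$$
For $\beta_n\in[2n,\infty)$, the nodes have density proportional to $e^{-\beta_nH_n}$ on $\mathbb R^{dn}$. For $\beta_n=\infty$, they form any minimizer of $H_n$. We write $\operatorname{rms}(Y)=(\mathbb EY^2)^{1/2}$.

### 3.2 A lower bound at every temperature

**Theorem 3.1 (Barrier).** *Under Assumption 1, let $f_0=-k*\operatorname{div}(xp)$. There are $f_1,\dots,f_J\in C_c^\infty(\mathbb R^d)$ and $c,c'>0$ such that, for all $n\ge2$ and all $\beta_n\in[2n,\infty]$,*
$$\max_{0\le j\le J}\operatorname{rms}\langle\nu_n,f_j\rangle\ \ge\ c\big(\beta_n^{-1/2}+\mathcal E_n(p)\big)\ \ge\ c'\,n^{-2s/d}.$$
*Moreover, every stationary point of the squared MMD satisfies $\max_j|\langle\nu_n,f_j\rangle|\ge c\|\nu_n\|^2$.*

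The function $f_0$ lies in $H^{2s-1}\subset\mathcal H_K$. It is a Schwartz function when $p\in C_c^\infty(\mathbb R^d)$.

### 3.3 The law of the integration error

**Assumption 2.** The support of $\pi$ is the closure of a convex open set $\Omega$. The density $p$ is continuous and positive on $\bar\Omega$, and $C^\infty$ in $\Omega$.

This covers uniform and truncated Gaussian targets on a ball. Our integrands are the Schwartz functions in
$$\mathcal F=\Big\{f=U^g:\ g\in C_c^\infty(\Omega),\ \int g=0\Big\}.$$
For integer $s$, this class contains every $f\in C_c^\infty(\Omega)$ with zero Lebesgue integral. For $f=U^g\in\mathcal F$, set
$$b_1(f)=-\int g\log p,\qquad b_2(f)=\gamma\Big(\frac sd-1\Big)\int g\,p^{1-\alpha},$$
where $\gamma=\gamma(s,d)\in(0,\infty)$ is the constant of Proposition 6.2.

**Theorem 3.2 (Expansion).** *Under Assumptions 1 and 2, let $f\in\mathcal F\setminus\{0\}$ and $\beta_n/n\to\infty$. Put $\varepsilon_n=\beta_n^{-1/2}+n/\beta_n+n^{-\alpha}$. Then*
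$$\langle\nu_n,f\rangle=\frac{\|f\|_s}{\sqrt{\beta_n}}\,\zeta_n+\frac n{\beta_n}\,b_1(f)+\frac{b_2(f)}{n^\alpha}+\mathcal R_n,$$
*where $\mathbb E\zeta_n=0$, $\mathbb E\zeta_n^2\to1$, $\zeta_n\to\mathcal N(0,1)$ in law, and $\operatorname{rms}(\mathcal R_n)=o(\varepsilon_n)$. For $\beta_n=\infty$, the first two terms are absent.*

### 3.4 Application to confidence intervals

Suppose that $p$ is not constant on $\Omega$ and that $s\ne d$. Then $b_1$ and $b_2$ are nonzero linear forms, so the next result applies to all $f\in\mathcal F$ outside two hyperplanes.

**Corollary 3.3 (Temperature window).** *In Theorem 3.2, assume $b_1(f)b_2(f)\ne0$.*

1. *The error satisfies $\operatorname{rms}\langle\nu_n,f\rangle\asymp\beta_n^{-1/2}+n/\beta_n+n^{-2s/d}$.*
2. *For finite $\beta_n$, we have $\sqrt{\beta_n}\langle\nu_n,f\rangle\to\mathcal N(0,\|f\|_s^2)$ in law if and only if $n^2\ll\beta_n\ll n^{4s/d}$.*
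3. *If $\beta_n\sim\theta n^2$, the limit is $\mathcal N(b_1(f)/\sqrt\theta,\|f\|_s^2)$. If $\beta_n\sim\theta n^{4s/d}$, it is $\mathcal N(\sqrt\theta\,b_2(f),\|f\|_s^2)$.*
4. *If $\beta_n\ll n^2$ or $\beta_n\gg n^{4s/d}$, then for every $z>0$ the interval $\int f\,\mathrm d\mu_n\pm z\beta_n^{-1/2}$ has coverage tending to $0$. In the second case, $n^{2s/d}\langle\nu_n,f\rangle\to b_2(f)$ in $L^2$.*

The "if" part of item 2 holds for every $f\in\mathcal F$.

## 4 Examples

Let $\pi$ be a standard Gaussian truncated to a ball $\Omega$. Take a nonzero, nonnegative $\psi\in C_c^\infty(\Omega)$ and $f=U^{\Delta\psi}$. Then $b_1(f)=d\int\psi>0$. Since $p^{1-\alpha}\propto e^{(\alpha-1)|x|^2/2}$ has positive Laplacian, $b_2(f)\ne0$ whenever $s\ne d$. Corollary 3.3 gives the following values.

| $d$ | Matérn smoothness | Centered CLT exactly when | Best error over all schedules |
|---|---|---|---|
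| 2 | 3/2 | $n^2\ll\beta_n\ll n^5$ | $n^{-5/2}$ |
| 3 | 1/2 | $n^2\ll\beta_n\ll n^{8/3}$ | $n^{-4/3}$ |
| 10 | 3/2 | $n^2\ll\beta_n\ll n^{13/5}$ | $n^{-13/10}$ |

RBM experiment, on other kernels, with $\beta_n=n^{3/2}$, $n^2$ and $n^3$. In the last two rows, none of these schedules gives a centered CLT.

## 5 Discussion

For Matérn kernels, the fast CLT sought by RBM holds, at rates faster than $1/n$, but only in a bounded range of exponents. Cooling further leaves the order of the error unchanged and makes the error asymptotically deterministic. Independent replications would then fail to reveal it.

The bias $b_2$ vanishes when $\pi$ is uniform and, for every target, when $s=d$. Theorem 3.1 still applies in these cases, but on $\mathcal F$ minimizers have error $o(n^{-2s/d})$, and we do not find its order. We also do not compute $\gamma$, nor treat $d=1$, analytic kernels, or the boundary effects that integrands outside $\mathcal F$ may feel. All results concern exact samples and an exact kernel embedding.

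## 6 Proofs

Constants $C,c>0$ do not depend on $n$ or $\beta=\beta_n$, and balls are closed. We use standard facts on $k$ (Aronszajn and Smith, 1961). It is even, Hölder continuous and smooth away from $0$, and it decays exponentially with its derivatives. For $j=1,2$, we have $|x|^j|\nabla^jk(x)|\to0$ as $x\to0$, and $\nabla^jk\in L^1$ because $s>1$. In particular $U^\pi\in C^2$.

### 6.1 Transport identities

Let $v$ be a smooth vector field with compact support in the interior of $B(0,R)$, and let $\Theta_t$ be its flow. For $j=1,2$ and a finite signed measure $w$, put
$$k_j(x,y)=\partial_t^j\,k(\Theta_tx-\Theta_ty)\big|_{t=0},\qquad A_j(w)=\frac12\iint k_j\,\mathrm dw\,\mathrm dw .$$
Both kernels are bounded and continuous. Off the diagonal, $k_1(x,y)=(v(x)-v(y))\cdot\nabla k(x-y)$.

**Lemma 6.1.** *For $|t|\le1$, we have $\frac12\|\Theta_{t\#}w\|^2\le\frac12\|w\|^2+tA_1(w)+Ct^2\|w\|^2$.*

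*Proof.* Let $P_0=(1-\Delta)^{-s}$, and let $P_j$ be the operator with kernel $k_j$. Then
$$P_{j+1}=[v\cdot\nabla,P_j]-P_j\circ\operatorname{div}v .$$
The commutator of scalar pseudodifferential operators of orders $1$ and $-2s$ has order $-2s$, and operators of that order map $H^{-s}$ boundedly to $H^s$ (Hörmander, 1985, Section 18.1). Mollifying $w$ gives $|A_j(w)|\le C\|w\|^2$.

Hence $e(t)=\frac12\|\Theta_{t\#}w\|^2$ satisfies $|e^{(j)}(t)|=|A_j(\Theta_{t\#}w)|\le Ce(t)$. Grönwall's lemma and Taylor's formula conclude. ∎

Let $D$ denote the derivative of a function of $X$ when all nodes follow the flow. Put $f_v=-k*\operatorname{div}(pv)$. We have
$$\int k_1(\cdot,y)\,\mathrm d\pi(y)=v\cdot\nabla U^\pi+f_v,\qquad\int v\cdot\nabla U^\pi\,\mathrm d\pi=\int f_v\,\mathrm d\pi .$$
Expanding $A_1(\mu_n-\pi)$ therefore gives
$$D\big(\tfrac12\|\nu_n\|^2\big)=A_1(\mu_n)-\int v\cdot\nabla U^\pi\,\mathrm d\mu_n=\langle\nu_n,f_v\rangle+A_1(\nu_n).\tag{1}$$
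The flow preserves $\Phi$, so this is also $DH_n$. Moreover,
$$D^2H_n=A_2(\mu_n)-\int(v\cdot\nabla)^2U^\pi\,\mathrm d\mu_n\tag{2}$$
is a bounded, weakly continuous function of $\mu_n$.

For finite $\beta$, change variables by $\Theta_t$ in $\int Ge^{-\beta H_n}\mathrm dX$ and differentiate at $t=0$. For bounded $G$ with bounded $DG$, this yields
$$\mathbb E[WG]=\mathbb E[DG],\qquad\text{where }W=\beta\,DH_n-n\int\operatorname{div}v\,\mathrm d\mu_n.\tag{3}$$
In particular $\mathbb EW=0$ and $\mathbb EW^2=\mathbb E[DW]\le C\beta$.

### 6.2 Proof of Theorem 3.1

We build the family $(f_j)$ along the way, and denote by $r$ the maximum in the statement.

*Thermal noise.* Choose a smooth $\varphi$, compactly supported in the interior of $B(0,R)$, with $m=\int|\nabla\varphi|^2\mathrm d\pi>0$. Put $\varphi$ and $|\nabla\varphi|^2$ in the family. By (3) with $v=\nabla\varphi$,
$$m-r\le\mathbb E\int|\nabla\varphi|^2\mathrm d\mu_n=\mathbb E\big[W\langle\nu_n,\varphi\rangle\big]\le C\sqrt\beta\,r .$$
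Hence $r\ge c\beta^{-1/2}$.

*Dilation.* The computation (1) also holds for $v(x)=x$, for which $f_v=f_0$. Taking the Fourier transform of $x\cdot\nabla k$ gives
$$A_1(\nu_n)=(s-d/2)\|\nu_n\|^2-s\|\nu_n\|_{-s-1}^2 .$$
Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on $B(0,R)$, and put it in the family. The measure $(1-\chi)\nu_n$ is nonnegative with mass $-\langle\nu_n,\chi\rangle$, so its $H^{-s-1}$ norm is at most $C|\langle\nu_n,\chi\rangle|$.

Multiplication by $\chi$ is compact from $H^{-s}$ to $H^{-s-1}$. It is thus a norm limit of finite-rank operators whose linear forms are given by $C_c^\infty$ functions. For any $\delta>0$, adding finitely many such functions to the family gives
$$\|\nu_n\|_{-s-1}\le\delta\|\nu_n\|+C\max_{j\ge1}|\langle\nu_n,f_j\rangle| .$$
Fix $\delta$ small. Since the errors $\langle\nu_n,f_j\rangle$ are bounded, every configuration satisfies
$$c\|\nu_n\|^2\le D\big(\tfrac12\|\nu_n\|^2\big)+C\max_{j\ge0}|\langle\nu_n,f_j\rangle|,\tag{4}$$
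where $D$ now refers to dilation. This proves the claim on stationary points.

For finite $\beta$, the change of variables $X\mapsto e^tX$ gives $\mathbb E[DH_n]=dn/\beta$. As $x\cdot\nabla\Phi\ge0$, we get $\mathbb E\,D(\frac12\|\nu_n\|^2)\le dn/\beta$. This also holds for $\beta=\infty$, since otherwise a small contraction would decrease $H_n$. By (4),
$$\mathcal E_n(p)\le C(n/\beta+r).$$
If $\beta\ge n^2$, then $n/\beta\le\beta^{-1/2}\le Cr$. If $\beta\le n^2$, comparison with i.i.d. nodes gives $\mathcal E_n(p)\le k(0)/n\le Cr$. The first inequality of the theorem follows.

*The classical bound $\mathcal E_n(p)\ge cn^{-\alpha}$.* Let $\varrho=c_0n^{-1/d}$. Mollify at scale $\varrho$ the indicator of the set of points of $B(0,R+1)$ at distance more than $\varrho$ from all nodes. The resulting $\phi$ vanishes at the nodes and has $\|\phi\|_s\le C\varrho^{-s}$. Since $p$ is bounded, $\int\phi\,\mathrm d\pi\ge1/2$ for small $c_0$. Hence $\|\nu_n\|\ge c\varrho^s$. ∎

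### 6.3 Proof of Theorem 3.2

We need two facts on the energy. The first is proved in Section 6.5. Write $I(p)=\int_\Omega p^{2-\alpha}$.

**Proposition 6.2.** *There is $\gamma=\gamma(s,d)\in(0,\infty)$ such that $n^\alpha\mathcal E_n(p)\to\gamma I(p)$ for every $p$ satisfying Assumption 2. The limit is unchanged if the nodes are restricted to $\bar\Omega$.*

Consequently, $\min H_n=(\frac12\gamma I(p)+o(1))n^{-\alpha}$.

**Lemma 6.3.** *If $\beta/n\to\infty$, then $\operatorname{rms}(H_n-\min H_n)=o(\varepsilon_n)$.*

*Proof.* We may assume $\beta<\infty$. We use that a variable $Y\ge0$ with $\mathbb Ee^Y\le e^M$ has $\operatorname{rms}(Y)\le M+2$.

*A general bound.* Move each node of a minimizer by at most $\beta^{-C_0}$. For $C_0$ large, Hölder continuity of $k$ shows that $H_n$ changes by at most $1/\beta$. Thus $\int e^{-\beta(H_n-\min H_n)}\ge\beta^{-Cn}$. Since $\beta/2\ge n$, we also have
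$$\int e^{-\frac\beta2(H_n-\min H_n)}\le e^{n\min H_n}\Big(\int e^{-\Phi}\Big)^n\le C^n .$$
Taking the ratio gives $\operatorname{rms}(H_n-\min H_n)\le Cn\beta^{-1}\log\beta$. For any fixed $a>0$, this is $o(\beta^{-1/2})$ when $\beta\ge n^{2+a}$.

*The range $\beta\le n^{2+a}$.* Cut $\Omega$ by a grid of mesh $n^{-1/(4d)}$ into $m\le Cn^{1/4}$ cells of masses $\pi_j>0$. Let $(n_j)$ be a most likely vector of cell counts under $\pi^{\otimes n}$. Its probability is at least $(n+1)^{-m}$. Maximality gives $n_j\pi_i\le(n_i+1)\pi_j$. Summing over $i$ yields $n_j\le(n+m)\pi_j$, and hence $\sum_j|n_j-n\pi_j|\le2m$.

Given these counts, $\mu_n$ is a stratified sample. By Hölder continuity of $k$, the conditional mean of $\|\nu_n\|^2$ is at most $C(m/n)^2+Cn^{-1-2a}$ for some $a\in(0,1/4)$, which we fix. By Markov's inequality, the configurations with these counts and $H_n\le Cn^{-1-2a}$ have $\pi^{\otimes n}$-probability $e^{-o(n)}$. On them $\prod_ip(x_i)=e^{-nS+o(n)}$, where $S=-\int p\log p$. Therefore
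$$\int e^{-\beta H_n}\ge e^{nS-o(n)} .$$

For $\phi\in C_c^\infty$, we have $\frac\beta4\|\nu_n\|^2+n\langle\nu_n,\phi\rangle\ge-n^2\|\phi\|_s^2/\beta=-o(n)$. Hence
$$\int e^{-\beta H_n/2}\le e^{o(n)}\Big(e^{-\int\phi\,\mathrm d\pi}\int e^{\phi-\Phi}\Big)^n .$$
After letting $n\to\infty$, let $\phi$ tend to $\log p$ uniformly on $\bar\Omega$ and to $-\infty$ pointwise elsewhere, staying bounded above. The bracket tends to $e^S$. Thus $\mathbb Ee^{\beta H_n/2}=e^{o(n)}$, and $\operatorname{rms}(H_n)=o(n/\beta)$. ∎

In particular, $\mu_n\to\pi$ weakly in probability.

Now let $f=U^g\in\mathcal F$. Since $\int g=0$ and $\Omega$ is connected, $g$ is the divergence of a smooth field compactly supported in $\Omega$. So there is $v\in C_c^\infty(\Omega;\mathbb R^d)$ with $-\operatorname{div}(pv)=g$, that is, $f_v=f$. With $\zeta_n=W/(\sqrt\beta\|f\|_s)$, identity (1) reads
$$\langle\nu_n,f\rangle=\frac{\|f\|_s}{\sqrt\beta}\zeta_n+\frac n\beta\int\operatorname{div}v\,\mathrm d\mu_n-A_1(\nu_n).\tag{5}$$
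For $\beta=\infty$, we have $DH_n=0$ and only the last term remains. We treat the three terms in turn.

*The Gaussian term.* Let $p_t$ be the density of $\Theta_{t\#}\pi$, so that $\partial_tp_t|_{t=0}=g$. The value of (2) at $\pi$ is
$$\partial_t^2\,\tfrac12\|p_t-p\|^2\big|_{t=0}=\|g\|^2=\|f\|_s^2 .$$
Thus $\tau_n=DW/(\beta\|f\|_s^2)$ is bounded and tends to $1$ in probability. By (3), $\mathbb E[\zeta_n\varphi(\zeta_n)]=\mathbb E[\tau_n\varphi'(\zeta_n)]$ for smooth $\varphi$. This gives $\mathbb E\zeta_n=0$ and $\mathbb E\zeta_n^2\to1$. It also shows that $\psi_n(u)=\mathbb Ee^{iu\zeta_n}$ satisfies $\psi_n'(u)=-u\psi_n(u)+o(1)$ locally uniformly. Hence $\psi_n(u)\to e^{-u^2/2}$.

*The entropic bias.* By bounded convergence, $\int\operatorname{div}v\,\mathrm d\mu_n$ tends in $L^2$ to
$$\int p\operatorname{div}v=-\int pv\cdot\nabla\log p=b_1(f).$$

*The discreteness bias.* Fix $0<|t|\le1$. As $\Theta_{t\#}\mu_n$ is an empirical measure, Lemma 6.1 gives
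$$\tfrac12\mathcal E_n(p_t)\le H_n+tA_1(\nu_n)+Ct^2H_n .$$
The density $p_t$ satisfies Assumption 2, and $\frac\gamma2\partial_tI(p_t)|_{t=0}=-b_2(f)$. By Proposition 6.2,
$$\tfrac12\mathcal E_n(p_t)=\min H_n+n^{-\alpha}\big(-tb_2(f)+O(t^2)+o(1)\big).$$
Combining the two displays for $t$ and $-t$, we obtain
$$|t|\,\big|A_1(\nu_n)+n^{-\alpha}b_2(f)\big|\le C(H_n-\min H_n)+\big(Ct^2+o(1)\big)n^{-\alpha}.$$
By Lemma 6.3, $\limsup_n\varepsilon_n^{-1}\operatorname{rms}\big(A_1(\nu_n)+n^{-\alpha}b_2(f)\big)\le C|t|$. Let $t\to0$ and substitute in (5). ∎

### 6.4 Proof of Corollary 3.3

The case $\beta=\infty$ is immediate. Otherwise let $y_n=n/\sqrt\beta$, $z_n=\sqrt\beta/n^\alpha$ and $m_n=b_1(f)y_n+b_2(f)z_n$. Since $y_nz_n=n^{1-\alpha}\to0$, the two biases cannot cancel:
$$|m_n|=|b_1(f)|\,y_n+|b_2(f)|\,z_n+o(1).$$
Theorem 3.2 then says that $\sqrt\beta\langle\nu_n,f\rangle=\|f\|_s\zeta_n+m_n+o(1+|m_n|)$ in $L^2$. All four items follow. ∎

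### 6.5 Proof of Proposition 6.2

We cut a small tile out of a good configuration for one target and pave another target with its copies. We then repair the seams.

**Local norms.** Let $m=\lfloor s\rfloor$. For a ball or cube $U$, let $[\phi]_U^2=\int_U|\nabla^m\phi|^2$ if $s$ is an integer, and otherwise
$$[\phi]_U^2=c_{s,d}\iint_{U\times U}\frac{|\nabla^m\phi(x)-\nabla^m\phi(y)|^2}{|x-y|^{d+2(s-m)}}\,\mathrm dx\,\mathrm dy .$$
The constant is chosen so that $[\phi]_{\mathbb R^d}=\|(-\Delta)^{s/2}\phi\|_{L^2}\le\|\phi\|_s$. This seminorm vanishes exactly on the space $\mathcal P$ of polynomials of degree less than $s$.

For a measure $w$ on $U$, put $N_U(w)=\sup\{\langle w,\phi\rangle:[\phi]_U\le1\}$. If sets $U_j$ overlap at most $M$ times, Cauchy–Schwarz gives
$$\Big\|\sum_jw_j\Big\|^2\le M\sum_jN_{U_j}(w_j)^2.\tag{6}$$
On a unit ball or cube, $[\cdot]_U$ is equivalent to the norm of $H^s(U)/\mathcal P$ (Dupont and Scott, 1980). By Sobolev embedding and scaling, every $w$ that annihilates $\mathcal P$ satisfies
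$$N_U(w)\le C(\operatorname{diam}U)^{s-d/2}\,|w|(U).\tag{7}$$

**Lemma 6.4 (Equal weights).** *There is $\delta=\delta(s,d)\in(0,1)$ such that, for all $\kappa,M>0$, some $N_0$ has the following property. Let $S$ be compact, with $B(0,1)\subset S\subset B(0,M)$. Let $\sigma\ge0$ be a measure on $S$ of integer mass $N\ge N_0$, with $\sigma(B(y,\delta))\ge\kappa N$ for all $y\in B(0,1)$. Then there are $y_1,\dots,y_N\in S$ such that $\sum_i\delta_{y_i}-\sigma$ annihilates $\mathcal P$.*

*Proof.* Let $P:\mathbb R^d\to\mathbb R^e$ list the nonconstant monomials of $\mathcal P$, and let $\bar P=N^{-1}\int P\,\mathrm d\sigma$. For a unit vector $u$, consider $q=u\cdot(P-\bar P)$. By equivalence of norms on $\mathcal P$, for small $\delta$ we have $|q|\ge c$ on the ball of radius $\delta$ around a maximizer of $|q|$ in $B(0,1)$. As $\int q\,\mathrm d\sigma=0$,
$$2N\max_Sq\ge\int|q|\,\mathrm d\sigma\ge c\kappa N .$$
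Hence $\operatorname{conv}P(S)\supset B(\bar P,c\kappa/2)$.

The vectors $\partial_lP(y)$, $|y|<1$, span $\mathbb R^e$. So $(y_i)_{i\le e}\mapsto\sum_iP(y_i)$ is a submersion somewhere, and sums of $e$ elements of $P(B(0,1))$ fill a ball. For a suitable multiple $e'$ of $e$, sums of $e'$ elements then fill a ball $B(z,\Gamma)$, where $\Gamma=(e+1)\operatorname{diam}P(B(0,M))$.

For large $N$, the point $(N\bar P-z)/(N-e')$ lies in $\operatorname{conv}P(S)$. Write it as a convex combination of $e+1$ points and round the weights to multiples of $1/(N-e')$. This gives $N-e'$ points of $S$ whose images sum to within $\Gamma$ of $N\bar P-z$. The remaining $e'$ points can be chosen to make the total $N\bar P$. ∎

**Irregular balls.** By Assumption 2, there are $a,b>0$ such that, for $y\in\bar\Omega$ and $\varrho\le1$,
$$2a\varrho^d\le\pi(B(y,\varrho/2))\le\pi(B(y,2\varrho))\le b\varrho^d/2 .$$
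Given a probability measure $\lambda$ on $\bar\Omega$, call such a ball $B(y,\varrho)$ *irregular* if its $\lambda$-mass lies outside $[a\varrho^d,b\varrho^d]$.

Fix a smooth $\psi$ with $1_{B(0,1/2)}\le\psi\le1_{B(0,1)}$. For an irregular ball $B(y_i,\varrho_i)$, one of $\psi((\cdot-y_i)/\varrho_i)$ and $\psi((\cdot-y_i)/(2\varrho_i))$, call it $\psi_i$, satisfies $|\langle\lambda-\pi,\psi_i\rangle|\ge a\varrho_i^d$. If the doubled balls are disjoint, then $\|\sum_it_i\psi_i\|_s^2\le C\sum_it_i^2\varrho_i^{d-2s}$. This holds by disjointness for integer orders, and by interpolation for the others. By duality,
$$\sum_i\varrho_i^{d+2s}\le C\|w\|^2\tag{8}$$
for every measure $w$ that agrees with $\lambda-\pi$ on the doubled balls.

**Lemma 6.5 (Rounding).** *There are $C,c_*>0$, depending only on $s$ and $\pi$, with the following property. Let $\lambda$ be a probability measure on $\bar\Omega$, let $F\subset\bar\Omega$ be compact and connected, and let $F_\ell$ be its open $\ell$-neighborhood, with $\ell\le1$. Suppose that:*

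- *outside $F$, the measure $n\lambda$ is a sum of unit Dirac masses;*
- *$n^{-1/d}$ and the radii of all irregular balls are at most $c_*\ell$;*
- *a measure $w$ agrees with $\lambda-\pi$ on $F_\ell$.*

*Then some empirical measure $\mu$ of $n$ points of $\bar\Omega$ satisfies*
$$\|\mu-\lambda\|^2\le C\big(n^{-\alpha}|F_\ell\cap\Omega|+\|w\|^2\big).$$

*Proof.* By convexity, there is $\iota>0$ such that $B(x,r)\cap\Omega$ contains a ball of radius $2\iota r$ whenever $x\in\bar\Omega$ and $r\le1$. Let $\theta=\iota\delta/2$, and define
$$r(x)=\max\Big\{Ln^{-1/d},\ \sup_{B(y,\varrho)\text{ irregular}}\Big(\frac\varrho\theta-\frac{|x-y|}{100}\Big)\Big\}.$$
The constant $L$ is fixed below. We take $c_*$ small afterwards, so that in particular $10r\le\ell$. The function $r$ is $\frac1{100}$-Lipschitz. A ball centered within $10r(x)$ of $x$, with radius in $[\iota\delta r(x),1]$, is not irregular.

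*Cells.* Take a maximal family of disjoint balls $B(x_j,r_j)$, with $x_j\in\bar\Omega$ and $r_j=r(x_j)$. By the Lipschitz bound, their triples cover $\bar\Omega$, and the balls $B_j^*=B(x_j,10r_j)$ have bounded overlap. Partition $\bar\Omega$ into cells with
$$B(x_j,r_j)\cap\bar\Omega\subset C_j\subset B(x_j,3r_j),$$
and keep only the cells that meet $F$. Their total $n\lambda$-mass is an integer, and each has mass at least $anr_j^d\ge aL^d\ge2$ for $L$ large.

*Integer masses.* Join two kept cells $C_i$ and $C_j$ if their triple balls meet, in which case $C_i\subset B_j^*$. This graph is connected because $F$ is. Go through a rooted spanning tree from the leaves. Let each cell pass to its parent a multiple of $n\lambda|_{C_j}$ of mass less than $1$, chosen so that what it keeps and receives has integer mass. We obtain measures $\sigma_j$ of integer mass with
$$\tfrac12\,n\lambda|_{C_j}\le\sigma_j\le n\lambda|_{B_j^*}.$$

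*Replacement.* Take $B(z_j,2\iota r_j)\subset B(x_j,r_j)\cap\Omega$. Every ball of radius $\delta\iota r_j$ centered in $B(z_j,\iota r_j)$ has $\sigma_j$-mass at least $\frac12an(\delta\iota r_j)^d$. The total mass of $\sigma_j$ lies between $aL^d/2$ and $bn(10r_j)^d$. After rescaling, Lemma 6.4 therefore applies to $S=\bar\Omega\cap B_j^*$, with $\kappa$ and $M$ independent of $L$. Fix $L$ with $aL^d/2\ge N_0$, and replace each $\sigma_j$ by Dirac masses. By (6) and (7), the resulting $\mu$ satisfies
$$\|\mu-\lambda\|^2\le C\sum_jr_j^{d+2s}.$$

*Cost.* Cells with $r_j=Ln^{-1/d}$ contribute at most $Cn^{-\alpha}|F_\ell\cap\Omega|$. For every other kept cell, choose an irregular ball $B(y,\varrho)$ with $\varrho/\theta-|x_j-y|/100\ge r_j/2$. Then $B(x_j,r_j)\subset B(y,C\varrho)$, and $B(y,2\varrho)\subset F_\ell$ for small $c_*$. Vitali's lemma selects among these balls a subfamily $B(y_i,\varrho_i)$ with disjoint doubles, such that each of these $B(x_j,r_j)$ lies in some $B(y_i,C'\varrho_i)$. As the $B(x_j,r_j)$ are disjoint, they contribute at most $C\sum_i\varrho_i^{d+2s}$. We conclude by (8). ∎

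Taking $\lambda=\pi$, $F=\bar\Omega$, $\ell=1$ and $w=0$ gives $\mathcal E_n(p)\le Cn^{-\alpha}$. Section 6.2 gives the reverse bound. Now let $\tilde p$, on $\tilde\Omega$, be any density satisfying Assumption 2, and set
$$\tilde\gamma=\liminf_n\,n^\alpha\mathcal E_n(\tilde p)/I(\tilde p)\in(0,\infty).$$
We shall prove that
$$\limsup_n\,n^\alpha\inf_{X\in\bar\Omega^n}\|\mu_n-\pi\|^2\le\tilde\gamma\,I(p).\tag{9}$$
This implies the proposition: take $\tilde p=p$ for existence of the limit, and exchange $p$ and $\tilde p$ for independence of the density.

Let $Q=(0,1)^d$, fix a small $\tau>0$, and let $Q_j=\{y\in Q:\operatorname{dist}(y,\partial Q)<j\tau\}$. Choose smooth $\chi,\vartheta:Q\to[0,1]$ with $\chi=0$ on $Q_1$, $\chi=1$ off $Q_2$, $\vartheta=1$ on $Q_3$ and $\vartheta=0$ off $Q_4$. From now on, $C$ without a subscript does not depend on $\tau$.

**Step 1: extracting a tile.** We claim that there are $t_i\to\infty$ and finite sums $\xi_i$ of unit Dirac masses in $Q$ such that $u_i=t_i^{\alpha/2-1}(\xi_i-t_i\,\mathrm dy)$ satisfies
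$$\|\chi u_i\|^2+\tau^{-1/2}\|\vartheta\chi u_i\|^2+\sqrt i\,\|\chi u_i\|_{-s-1/2}^2\le\tilde\gamma+C\sqrt\tau+o(1).\tag{10}$$

Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. We have $\langle\omega+\omega'\rangle^{-2s}\le\langle\omega\rangle^{-2s}+C\langle\omega'\rangle^{2s+2}\langle\omega\rangle^{-2s-1}$. By Plancherel's theorem, every $\eta\in C_c^\infty(Q)$ thus satisfies
$$\int\|\eta(\cdot-y)w\|^2\,\mathrm dy\le\|\eta\|_{L^2}^2\|w\|^2+C_\eta\|w\|_{-s-1/2}^2.\tag{11}$$
The same holds with $s+1/2$ in place of $s$.

Along a subsequence, choose configurations for $\tilde p$ with $n^\alpha\|\nu_n\|^2\to\tilde\gamma I(\tilde p)$. For dyadic $h\le1$, let $T=nh^d$, and let $\nu^z$ be the image of $n\nu_n$ under $x\mapsto(x-z)/h$. Scaling in Fourier space gives
$$T^{\alpha-2}h^d\|\nu^0\|^2\le n^\alpha\|\nu_n\|^2,\qquad\sum_hT^{\alpha-2}h^d\|\nu^0\|_{-s-1/2}^2\le Cn^\alpha\|\nu_n\|^2 .$$
Here we used $h^{2s}\langle h\omega\rangle^{-2s}\le\langle\omega\rangle^{-2s}$ and $\sum_hh^{2s}\langle h\omega\rangle^{-2s-1}\le C\langle\omega\rangle^{-2s}$.

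Fix $i$ and let $n$ be large. Among the $i$ smallest dyadic $h$ with $T\ge i$, choose one whose term in the sum is at most $C/i$. Then $T$ stays bounded as $n\to\infty$.

If $z+h\bar Q\subset\tilde\Omega$, then on $Q$ we have $\nu^z=\xi^z-T\tilde p(z+hy)\,\mathrm dy$, with $\xi^z$ a sum of unit Dirac masses. The density $T\tilde p(z+hy)$ differs from $t(z)=T\tilde p(z)$ by $o(1)$, uniformly. Draw $z$ from this set of points with density proportional to $\tilde p^{\,2-\alpha}$, and put $u=t(z)^{\alpha/2-1}(\xi^z-t(z)\,\mathrm dy)$. By (11), as $n\to\infty$,
$$\mathbb E\|\eta u\|^2\le\tilde\gamma\|\eta\|_{L^2}^2+C_\eta/i+o(1),\qquad\mathbb E\|\chi u\|_{-s-1/2}^2\le C_\chi/i+o(1).$$
Apply this to $\eta=\chi$ and to $\eta=\vartheta\chi$, for which $\|\eta\|_{L^2}^2\le C\tau$. Taking $n=n(i)$ large, and a value of $z$ no worse than average, gives (10).

**Step 2: removing its moments.** Suppose that measures $w_i$ are supported in a fixed compact subset of $Q$, annihilate $\mathcal P$, and tend weakly to $0$ in $H^{-s}$. Then
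$$\limsup_iN_Q(w_i)\le\limsup_i\|w_i\|.\tag{12}$$
To see this, take nearly optimal $\phi_i$ with $[\phi_i]_Q\le1$. Modulo $\mathcal P$ they are bounded in $H^s(Q)$, so we may assume that they converge weakly to some $\phi$. Then $\limsup[\phi_i-\phi]_Q\le1$. Let $\eta\in C_c^\infty(Q)$ take values in $[0,1]$ and equal $1$ near the supports. We have $\langle w_i,\eta\phi\rangle\to0$. By Leibniz's rule, $\limsup\|\eta(\phi_i-\phi)\|_s\le1$, since all lower-order terms tend to $0$ by Rellich's theorem. This proves (12).

For a ball $B\subset Q$, choose functions $e_\kappa\in C_c^\infty(B)$ dual to the monomials $y^\kappa$ of $\mathcal P$. Then $\Pi_Bw=w-\sum_\kappa\langle w,y^\kappa\rangle e_\kappa$ annihilates $\mathcal P$. Fix balls $B\subset Q_1$ and $B'\subset Q\setminus Q_4$. For a continuous function $\rho$ on $\bar Q$, and with $t=t_i$, define
$$w^\rho=\Pi_B\big(\chi\,t^{\alpha/2-1}(\xi_i-t\rho\,\mathrm dy)\big),\qquad\bar w^\rho=\Pi_{B'}(\vartheta w^\rho),\qquad\lambda^\rho=t\rho\,\mathrm dy+t^{1-\alpha/2}w^\rho .$$
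Also fix a grid on $Q$, fine enough in terms of $\tau$ and $\pi$. For $\rho=1$ and large $i$, the following hold:

- (a) $\lambda^\rho$ is nonnegative, has the same mass as $t\rho\,\mathrm dy$, and equals $\xi_i$ off $Q_2$;
- (b) $N_Q(w^\rho)^2\le\tilde\gamma+C\sqrt\tau$, $\ N_Q(\bar w^\rho)^2\le C\sqrt\tau$, and $\bar w^\rho=w^\rho$ on $Q_3$;
- (c) on each grid cube, the masses of $\lambda^\rho$ and $t\rho\,\mathrm dy$ are within a factor $2$.

Indeed, (10) implies that $\chi u_i\to0$ weakly in $H^{-s}$, so all moment corrections tend uniformly to $0$. This gives (a), because $\chi=0$ on $B$, and it gives (b) by (12). Property (c) follows from the weak convergence of the nonnegative measures $\lambda^1/t$ to Lebesgue measure.

Fix such an $i$, with $t$ large in terms of $\tau$ and $\pi$. By (7) and continuity in $\rho$, after enlarging $C$ there is $\tau'\in(0,\tau)$ such that (a)–(c) hold whenever $\sup|\rho-1|\le\tau'$.

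**Step 3: paving.** Choose finitely many disjoint closed cubes $G_l\subset\Omega$ that cover all but volume $\tau$ of $\Omega$. Take them so small that $|p/p_l-1|\le\tau'$ on $G_l$, where $p_l$ is a value of $p$ there. Pack each $G_l$ with a maximal grid of cells $z+h_lQ$, where $h_l=(t/(np_l))^{1/d}$.

On such a cell, $n\pi$ is the image of $t\rho\,\mathrm dy$, with $\rho=p(z+h_l\,\cdot)/p_l$. Replace it by the image of $\lambda^\rho$. By (a), the result is $n\lambda$ for a probability measure $\lambda$.

By scaling, the squared local norm of $\lambda-\pi$ on a cell is
$$n^{-2}t^{2-\alpha}h_l^{2s-d}N_Q(w^\rho)^2=n^{-\alpha}p_l^{2-\alpha}h_l^d\,N_Q(w^\rho)^2 .$$
Let $w$ be assembled like $\lambda-\pi$, with $\bar w^\rho$ in place of $w^\rho$. By (b) and (6) with $M=1$,
$$n^\alpha\|\lambda-\pi\|^2\le\tilde\gamma I(p)+C\sqrt\tau,\qquad n^\alpha\|w\|^2\le C\sqrt\tau .$$

Let $F$ be $\bar\Omega$ minus the cores $z+h_l(2\tau,1-2\tau)^d$ of the cells. It is connected because $d\ge2$. Put $\ell=\tau\min_lh_l$. We check the hypotheses of Lemma 6.5.

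- Outside $F$, the measure $n\lambda$ is a sum of unit Dirac masses, by (a).
- We have $n^{-1/d}\le c_*\ell$ because $t$ is large. The ratios $h_l/h_{l'}$ are bounded in terms of $p$. So by (c) and the choice of grid, $\bar\Omega$ splits into sets of diameter at most $c_*\ell/2$ on which the masses of $\lambda$ and $\pi$ are within a factor $2$. By the choice of $a$ and $b$, no irregular ball has radius above $c_*\ell$.
- The set $F_\ell$ meets each cell only in the image of $Q_3$. Hence $w=\lambda-\pi$ on $F_\ell$, and $|F_\ell\cap\Omega|\le C\tau$ for large $n$.

Lemma 6.5 gives $n$ points of $\bar\Omega$ whose empirical measure satisfies $n^\alpha\|\mu-\lambda\|^2\le C\sqrt\tau$. By the triangle inequality, $n^\alpha\|\mu-\pi\|^2\le\tilde\gamma I(p)+C\tau^{1/4}$ for all large $n$. Letting $\tau\to0$ proves (9). ∎
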